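# The Price of Heterogeneity in Distributed Two-Point Zeroth-Order Optimization under the Polyak–Łojasiewicz Condition: Tight Bounds in High Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n\ge2$ agents that minimize the average of their costs on $\mathbb R^p$, each evaluating one fresh $\ell$-smooth sample function at two points per iteration. The variance of a sample gradient is at most the squared local gradient norm plus $\sigma^2$, and the average cost satisfies the Polyak–Łojasiewicz (P–L) condition with constant $\nu=\ell/\kappa$. We show that the minimax number of iterations needed to reduce the optimality gap from $\Delta$ to $\epsilon$ with constant probability is of order

$$
\Big(\kappa+\frac pn\,\kappa^{a}\Big)\log\frac\Delta\epsilon+\frac{p\,\kappa\,(\sigma^2+\zeta^2)}{n\,\nu\,\epsilon},
$$

where $\zeta$ measures heterogeneity. The exponent is $a=1$ under data homogeneity, $a=2$ when the local costs are only bounded below, and $a=3$ when the local gradients are controlled only at the minimizers. This characterization is for unrestricted communication. It requires $\kappa$ and $\Delta/\epsilon$ to exceed absolute constants, and $p$ to exceed $\kappa$ ($\kappa^2$ if $a=3$) by logarithmic factors. One algorithm attains the upper bound in every dimension without knowing $\nu$, $\zeta$, $a$ or $\epsilon$. With compressed messages on a connected graph, it pays one additive term that is logarithmic in $1/\epsilon$. For $a=1,2$, both bounds extend to a family of Łojasiewicz-type inequalities through a single integral formula.

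## I. Introduction

In distributed optimization, $n\ge 2$ agents connected by a network jointly solve

$$
\min_{x\in\mathbb R^p} f(x)=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i}[F_i(x,\xi_i)]. \tag{1}
$$

When gradients are unavailable, agent $i$ can draw a sample $\xi_i$ and compare two values of $F_i(\cdot,\xi_i)$. Such two-point methods achieve linear speedup in $n$ with exact [2] and compressed [3] communication. Their analysis has mostly relied on data homogeneity, or on occasional evaluations along all $p$ coordinates [4].

Wang, Yi, Hong and Liwang [1] replaced data homogeneity by the requirement that each $f_i$ be bounded below. Under the P–L condition, their HEDZOC algorithm has expected error $\mathcal O(p/(nT))$ after $T$ iterations if the constant $\nu$ is known, with a coefficient proportional to $\nu^{-2}$. If $\nu$ is unknown, the guarantee is $\mathcal O(p/(nT^\theta))$ for $\theta\in(1/2,1)$. In first-order optimization, Khaled and Richtárik [5] analyzed noise that grows with the optimality gap, and [6] treated general Kurdyka–Łojasiewicz inequalities. Exponential stepsizes adapt to an unknown $\nu$ up to logarithmic factors [7].

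Lower bounds are less complete. The factor $p$ is necessary for two-point convex optimization [8]. Chain constructions give first-order lower bounds for stationarity [9], [10], under P–L-type conditions [11], [12], and for P–L finite sums [13]. The closest zeroth-order results are those of Zhang et al. [14] and of Xia and Yuan [15], which show that the costs of dimension and accuracy multiply. They concern stationarity with Lipschitz sample functions and do not address the P–L condition or heterogeneous agents.

This leaves three questions about the model of [1]. Does replacing homogeneity by bounded-below costs make the problem harder? Is the factor $\nu^{-2}$ necessary? Does an unknown $\nu$ slow down the best algorithm?

### A. Main Contributions

We work with the smoothness and state-dependent variance assumptions of [1], with the relative noise coefficient set to one. Let $\kappa=\ell/\nu$ and

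$$
\mathcal R_a=\Big(\kappa+\frac pn\kappa^a\Big)\log\frac\Delta\epsilon+\frac{p\kappa(\sigma^2+\zeta^2)}{n\nu\epsilon},\qquad a=1,2,3. \tag{2}
$$

(i) In high dimension, and for large $\kappa$ and $\Delta/\epsilon$, every randomized two-point algorithm needs $\Omega(\mathcal R_a)$ iterations, even if it knows $\nu$ and communicates freely (Theorem 4). Passing from homogeneity to bounded-below costs thus turns $\kappa$ into $\kappa^2$ in the term that carries $p/n$. This happens even when all agents share a minimizer. Controlling the local gradients only at the minimizers gives $\kappa^3$. The factor $\nu^{-2}$ is already necessary for identical agents with additive Gaussian noise.

(ii) We give a Threshold-Adaptive Distributed Zeroth-Order Compressed (TADZOC) algorithm. In every dimension it reaches accuracy $\epsilon$ with probability $3/4$ in $\mathcal O(\mathcal R_a)$ iterations, plus an additive network term (Theorem 3). It uses $\ell$, $\sigma$ and $\Delta$, but not $\nu$, $\zeta$, $a$ or $\epsilon$. For known $\nu$ and exact communication, upper bounds with these powers of $\kappa$ can be derived from [5]. What is new is that the powers are unavoidable, and that not knowing $\nu$ costs only a constant factor.

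(iii) Both results follow from a general integral formula (Theorems 1 and 2). For $a=1,2$ it covers inequalities $\|\nabla f\|^2\ge\psi(f-f^*)$ with $\psi$ Lipschitz and $\psi(t)/\sqrt t$ nondecreasing. The lower bound again needs high dimension, and a Lipschitz constant of $\psi$ that is small relative to $\ell$. The same instances settle the P–L problem with one stochastic gradient per sample, under the conditions of (i) (Corollary 1).

### B. Organization and Notations

Section II reviews the assumptions, and Section III fixes the model. Section IV gives the algorithm. Section V develops the main lemmas, and Section VI proves the theorems. Section VII concludes. Longer proofs are in the Appendix.

**Notations.** The letters $c$ and $C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$, $f^*=\inf f$ and $h(x)=f(x)-f^*$. Norms are Euclidean or operator norms. Logarithms are natural, and $\operatorname{sd}$ denotes standard deviation. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz.

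## II. Existing Assumptions and Challenges

The two-point estimator used in [1]–[3] is

$$
g_i^z=\frac p\mu\big(F_i(x+\mu e,\xi_i)-F_i(x,\xi_i)\big)e, \tag{3}
$$

where $e$ is uniform on the unit sphere and $\mu>0$. Its variance is governed by the local gradients, which can be much larger than $\nabla f$.

### A. Data Homogeneity and Its Relaxations

**Assumption 1.** One of the following holds for some $\zeta\ge0$.

- **(H1)** $\frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2$ for all $x$.
- **(H2)** Each $f_i^*=\inf f_i$ is finite, and $2\ell\big(f^*-\frac1n\sum_if_i^*\big)\le\zeta^2$.
- **(H3)** $\frac1n\sum_i\|\nabla f_i(x^*)\|^2\le\zeta^2$ at every minimizer $x^*$ of $f$.

Condition (H1) is the averaged form of strong data homogeneity. Condition (H2) is the assumption of [1], where the quantity bounded by $\zeta^2$ is called $\check\sigma_2^2$. For $\ell$-smooth costs, each of them implies (H3).

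### B. Polyak–Łojasiewicz Condition and General Profiles

A *profile* is a $2\ell$-Lipschitz function $\psi:[0,\infty)\to[0,\infty)$ such that $\psi(0)=0$ and $\psi(t)/\sqrt t$ is positive and nondecreasing for $t>0$.

**Assumption 2.** We have $f^*>-\infty$, and there is a profile $\psi$ such that

$$
\|\nabla f(x)\|^2\ge\psi(h(x))\qquad\text{for all }x. \tag{4}
$$

The P–L condition is the case $\psi(t)=2\nu t$. We consider (H3) only with this profile. Set $\beta_1=0$, $\beta_2=1$ and $\beta_3=\kappa$.

**Lemma 1.** Let every $f_i$ be $\ell$-smooth, and let (H$a$) and Assumption 2 hold. Then

$$
M(x):=\sigma^2+\frac1n\sum_i\|\nabla f_i(x)\|^2\le4\big(\sigma^2+\zeta^2+\beta_a\ell h(x)+\|\nabla f(x)\|^2\big). \tag{5}
$$

*Proof.* Under (H1), the mean of $\|\nabla f_i\|^2$ is at most $\zeta^2+\|\nabla f\|^2$. Under (H2), average the inequalities $\|\nabla f_i\|^2\le2\ell(f_i-f_i^*)$, as in [1], [5].

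Under (H3), use the standard argument of [20]. Along the gradient flow, $\sqrt h$ decreases at rate at least $\sqrt{\nu/2}\,\|\nabla f\|$. The flow from $x$ therefore converges to a minimizer within distance $\sqrt{2h(x)/\nu}$. By smoothness, the mean of $\|\nabla f_i(x)\|^2$ is at most $2\zeta^2+4\kappa\ell h(x)$. ∎

Bound (5) suggests the exponents in (2), but it does not show that they are necessary. An algorithm could move to points where its own noise is small and gather information there. A lower bound must confine all useful information to noisy regions. It must do so at every scale of the gap, while keeping (4) valid on all of $\mathbb R^p$ and keeping every sample function smooth.

The upper bound has a different difficulty. The right batch size depends on unknown quantities, and certifying it at every step by a union bound would lose a logarithmic factor.

## III. Problem Formulation

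**Assumption 3.** The communication graph is undirected and connected, with diameter $D$.

**Assumption 4.** The compressor satisfies $\mathbb E\|\mathcal C(x)/r-x\|^2\le(1-\delta)\|x\|^2$ for all $x$, where $r>0$ and $\delta\in(0,1]$. Each call uses fresh randomness.

**Assumption 5.** Almost every sample function $F_i(\cdot,\xi_i)$ is $\ell$-smooth.

**Assumption 6.** For all $i$ and $x$, we have $\mathbb E[\nabla F_i(x,\xi_i)]=\nabla f_i(x)$ and

$$
\mathbb E\|\nabla F_i(x,\xi_i)-\nabla f_i(x)\|^2\le\|\nabla f_i(x)\|^2+\sigma^2 .
$$

**Remark 1.** Assumption 6 is the variance assumption of [1] with $\eta_1=1$, where $\eta_1^2$ is the coefficient of $\|\nabla f_i\|^2$. Any other fixed $\eta_1>0$ changes only the constants below. If $\eta_1=0$, the upper bounds remain valid, but we do not claim the lower-bound terms that involve $\zeta$ or $\beta_a$.

Let $\mathcal P_a$ be the class of instances that satisfy (H$a$), Assumptions 2, 5 and 6, and $h(0)\le\Delta$.

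In one *iteration*, each agent may choose any two points, draw a fresh independent sample, and observe both values of that sample function. Samples cannot be revisited. The agent may also send one compressed vector to neighbors of its choice, or stay silent. Under *unrestricted communication*, the agents instead share all their information after every iteration.

Let $T_a^*(\epsilon)$ be the least $T$ for which some randomized algorithm has the following property. On every instance in $\mathcal P_a$, with probability at least $2/3$, all agents output points with $h\le\epsilon$ after $T$ iterations. In this definition communication is unrestricted, and the algorithm may know all class parameters, including $\psi$.

For $\chi\ge1$, define

$$
b_\chi(t)=\chi+\frac pn\Big(1+\frac{\sigma^2+\zeta^2+\beta_a\ell t}{\psi(t)}\Big),\quad
w_\chi(t)=\frac{\ell\,b_\chi(t)}{\psi(t)},\quad
\mathcal T_\chi(\epsilon)=\int_\epsilon^\Delta w_\chi(t)\,dt. \tag{6}
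$$

The function $w_\chi$ is nonincreasing. Informally, $\ell\,dt/\psi(t)$ counts the descent steps at gap $t$, and $b_\chi(t)$ is the duration of one step. We take $\chi=1$ for unrestricted communication. Under Assumptions 3 and 4 we take

$$
\chi=\frac D\delta\log\frac{2np}\delta. \tag{7}
$$

## IV. Algorithm Design

The algorithm communicates only by summing integer vectors exactly. For this we use repeated compression of residuals, as in [19], on a fixed spanning tree of depth at most $D$.

**Lemma 2.** Under Assumptions 3 and 4, let the agents hold vectors in $\mathbb Z^p$ whose norms sum to $Q$. All agents can learn the exact sum in at most $C(D/\delta)\log(2n(1+Q))$ expected iterations.

*Proof.* To transmit an integer vector, the sender keeps a residual $e$, initially equal to that vector. It repeatedly sends $\mathcal C(e)$ and subtracts $\mathcal C(e)/r$ from $e$. After at least one transmission, it stops as soon as $\|e\|<1/2$, and marks the end by a silent iteration. The receiver adds the scaled packets and rounds, which recovers the vector exactly.

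Pass partial sums up the tree and the total back down. This takes at most $2D$ phases, each with at most $n$ messages of norm at most $Q$. By Markov's inequality, a phase needs more than $t\ge1$ packets with probability at most $4nQ^2(1-\delta)^t$. Summing the minimum of this bound and one over $t$ proves the claim. ∎

The agents maintain a common iterate $x_k$ and a threshold $\gamma_k$ that tracks $\|\nabla f(x_k)\|$. A short pilot run measures the current noise level. One *step* of the algorithm consists of several iterations.

**Algorithm 1 (TADZOC).**

*Input:* $\ell,\sigma,\Delta$, and the constants $m_0=216$, $m_1=3\cdot10^6$.

*Initialize:* $x_0=0$ and $\gamma_0=\sqrt{\ell\Delta}$.

For $k=0,1,\dots$, use (3) at $x_k$ with $\mu=\gamma_k/(8p\ell)$ as follows.

1. **Pilot.** Agent $i$ draws $m_0$ estimators $g^z_{i,1},\dots,g^z_{i,m_0}$ and forms
$$B_{i,k}=\Big\lceil1+\gamma_k^{-2}\Big(p\sigma^2+\sum_{t=1}^{m_0}\|g^z_{i,t}\|^2\Big)\Big\rceil.$$
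The agents compute $B_k=\lceil m_1n^{-2}\sum_iB_{i,k}\rceil$ by Lemma 2.
2. **Estimation.** Each agent averages $B_k$ new estimators and rounds the result to the grid $\frac{\gamma_k}{8\sqrt p}\mathbb Z^p$. The agents compute the mean $\hat g_k$ of the rounded vectors by Lemma 2.
3. **Update.** If $\|\hat g_k\|\ge\gamma_k$, accept the step:
$$x_{k+1}=x_k-\frac{\gamma_k}{4\ell}\frac{\hat g_k}{\|\hat g_k\|},\qquad\gamma_{k+1}=2\gamma_k.$$
Otherwise reject it: $x_{k+1}=x_k$ and $\gamma_{k+1}=\gamma_k/2$.

*Output:* at any iteration, each agent's latest iterate.

The constants are not optimized. Tying the batch size to the gradient norm goes back to [16]. The accept-or-shrink rule and the first Lyapunov function below come from stochastic trust-region methods [17]; see [18] for the sample complexity of such methods. A second Lyapunov function will pay for the samples drawn while the threshold is too small.

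## V. Preliminary Convergence Analysis

### A. Lyapunov Analysis

Let $\mathbb E_k$ denote expectation conditioned on the steps before $k$. Write

$$
g_k=\nabla f(x_k),\qquad\Gamma_k=\chi+\frac{pM(x_k)}{n\gamma_k^2}.
$$

**Lemma 3.** Under Assumptions 5 and 6, conditionally on the earlier steps, $\|\hat g_k-g_k\|\le\gamma_k/4$ with probability at least $0.99$. The conditional expected duration of step $k$ is at most $C\Gamma_k$.

*Proof.* See Appendix A. ∎

Define

$$
\mathcal L_{1,k}=h(x_k)+\frac{\gamma_k^2}{32\ell},\qquad
\mathcal L_{2,k}=\frac{pM(x_k)}{n\gamma_k^2}+\chi\log\Big(1+\frac{\|g_k\|}{\gamma_k}\Big).
$$

**Lemma 4.** Under Assumptions 5 and 6, with $f^*>-\infty$,

$$
\mathbb E_k[\mathcal L_{1,k+1}]\le\mathcal L_{1,k}-\frac{\gamma_k^2}{100\ell}, \tag{8}
$$

$$
\mathbb E_k[\mathcal L_{2,k+1}]-\mathcal L_{2,k}\le
\begin{cases}-\Gamma_k/3,&\|g_k\|\ge2\gamma_k,\\ 3\Gamma_k+p/n,&\|g_k\|<2\gamma_k.\end{cases} \tag{9}
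$$

*Proof.* Call the step *accurate* if $\|\hat g_k-g_k\|\le\gamma_k/4$. Put $S=\gamma_k\max\{\gamma_k,\|g_k\|\}/\ell$.

In an accurate accepted step, $\|\hat g_k\|\ge\frac45\max\{\gamma_k,\|g_k\|\}$. By smoothness, $f$ decreases by at least

$$
\frac{\gamma_k}{4\ell}\cdot\frac34\|\hat g_k\|-\frac{\gamma_k^2}{32\ell}\ge\frac S8,
$$

so $\mathcal L_1$ decreases by at least $S/32$. In an accurate rejected step, $\|g_k\|\le5\gamma_k/4$, and $\mathcal L_1$ decreases by $3\gamma_k^2/(128\ell)\ge S/54$. In any step, $\mathcal L_1$ increases by at most $3S/8$. Since $0.99/54-0.01\cdot3/8>1/100$, we obtain (8).

Both $\sqrt M$ and $\|\nabla f\|$ are $\ell$-Lipschitz, so an accepted step raises each of them by at most $\gamma_k/4$. A rejected step multiplies $M/\gamma^2$ by $4$, and multiplies $1+\|g\|/\gamma$ by at most $2$. These facts give the second case of (9).

Now let $\|g_k\|\ge2\gamma_k$, so that also $\sqrt{M(x_k)}\ge2\gamma_k$. Every accurate step is then accepted. An accepted step multiplies $M/\gamma^2$ by at most $81/256$, and $1+\|g\|/\gamma$ by at most $17/24$. The first case follows from

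$$
\tfrac{81}{256}+0.04<\tfrac23,\qquad 0.99\log\tfrac{17}{24}+0.01\log2<-\tfrac13.\qquad∎
$$

### B. A Hard Function

We use a chain of hidden stages [9], [10] with decreasing scales [11]. As in [14], [15], every stage requires a new vector to be estimated in a space of dimension comparable to $p$. The additional features are the global inequality (13) below and a scalar coordinate $z$. The function reveals new information only where $z$ is large relative to the remaining gap, and we will place the noise there.

Fix weights $d_1\ge\dots\ge d_K>0$. Put $s_j=\sqrt{d_j}$, $H_j=\sum_{i\ge j}d_i$ and $d_{K+1}=H_{K+1}=0$. A point is

$$
X=(X_1,\dots,X_K,y,z)\in(\mathbb R^m)^K\times\mathbb R^q\times\mathbb R .
$$

Stage $j$ has a unit vector $v_j\in\mathbb R^m$, its *target*, and a vector $u_j\in\mathbb R^q$, its *key*.

Fix three smooth, bounded, nondecreasing functions:

- $\Omega$ on $[0,\infty)$, with $\Omega(t)=t^2$ on $[0,\frac14]$ and $\Omega=\frac18$ on $[\frac12,\infty)$;
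- $\Theta$ on $[0,\infty)$, with $\Theta(t)=t^2$ on $[0,4]$ and $\Theta$ constant on $[5,\infty)$;
- $\varphi$ on $\mathbb R$, with $\varphi=0$ on $(-\infty,1]$, $\varphi=1$ on $[2,\infty)$ and $\varphi'\le2$.

Write $\bar\varphi=1-\varphi$, and define

$$
r_j=\|X_j/s_j-v_j\|,\qquad U_j=d_j\Omega(r_j)+(\|X_j\|-2s_j)_+^2,
$$

$$
U_{<j}=\sum_{i<j}U_i,\qquad N=\Big(z^2+\sum_iU_i\Big)^{1/2}.
$$

The *gate* of stage $j$ is

$$
A_j=\varphi\Big(\frac{10z}N\Big)\,\varphi(8r_j)\,\bar\varphi\Big(\frac{256U_{<j}}{d_j}\Big)\,\bar\varphi\Big(\frac{N^2}{3H_1}\Big)\,\bar\varphi\Big(\frac{\|y\|}{20s_j}\Big), \tag{10}
$$

with $A_j=0$ where $N=0$. For a small $\lambda>0$, the hard function is

$$
\Phi=N^2-\frac{zN}2+\frac\lambda2\|y\|^2+\sum_{j=1}^KA_j\Big[-\lambda s_j\langle u_j,y\rangle+\lambda^2d_j\,\bar\varphi\big(8\|y/s_j-u_j\|\big)\,\Theta(r_j)\Big]. \tag{11}
$$

Gate $j$ opens once the earlier blocks are near their targets and $z$ is large enough. The first term in the bracket then pulls $y$ toward $s_ju_j$. When $y$ arrives there, the second term pulls $X_j$ toward $s_jv_j$.

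**Lemma 5.** For every sufficiently small $\lambda$ there is $C_0\ge1$, depending only on $\lambda$, such that the following holds whenever all $\|u_j\|\le2$. The function $\Phi$ is $C$-smooth, and

$$
\Phi\ge\frac{N^2}4+\frac\lambda2\|y\|^2,\qquad\min\Phi=0,\qquad\Phi(0)=\frac{H_1}8. \tag{12}
$$

Moreover, for every $X$ there is $j\in[K+1]$ such that

$$
d_j\le C_0\|\nabla'\Phi(X)\|^2,\qquad\Phi(X)\le6H_j+C_0\|\nabla\Phi(X)\|^2, \tag{13}
$$

where $\nabla'$ omits the derivative in $z$.

*Proof.* See Appendix B. ∎

### C. Hard Instances

Set $m=\lfloor p/(4K)\rfloor$ and $q=p-Km-2$. Fix $\rho\ge1$, and use the coordinates $(X_1,\dots,X_K,y,\tilde z,\omega)$ on $\mathbb R^p$, where $\tilde z=\rho z$. Let $f$ be $\Phi$ written in these coordinates. It does not depend on $\omega$.

Choose numbers $\theta_i$ with $\sum_i\theta_i=0$ and $\frac12\le|\theta_i|\le1$. This is possible for every $n\ge2$, using pairs $(1,-1)$ and at most one triple $(1,-\frac12,-\frac12)$.

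The sample functions are $F_i=f_i+W+\xi_0$, where $W$ is a random function and $\xi_0\sim\mathcal N(0,\varsigma^2)$ is an offset with large variance. Below, $\xi\sim\mathcal N(0,I/p)$ has the dimension its formula requires, and $\xi'_j\sim\mathcal N(0,1)$. All these variables are independent. Let $\lambda_1\in(0,1)$ and $\Lambda\ge1$. We use three types of instances.

**Type I (additive noise).** Take $\rho=1$ and

$$
f_i=f+\theta_i\zeta\omega,\qquad W=\sqrt{\sigma^2+\zeta^2/4}\,\langle\xi,X\rangle,\qquad V_j=\sigma^2+\zeta^2.
$$

**Type II (noise growing with the gap).** Take any $\rho\ge1$ and

$$
f_i=f+\tfrac12\theta_i\sqrt\lambda\,\tilde zy_1,\qquad
W=\lambda_1\Big(\langle\xi,\Pi\rangle+\Lambda^{-1/2}\sum_j\xi_j'd_jA_j\Big),\qquad V_j=\rho^2H_j.
$$

Here $\Pi=\tilde z\,\bar\varphi\big(\|y\|/(3200|\tilde z|)\big)\,(y,\tilde z)$, and $\Pi=0$ when $\tilde z=0$.

**Type III (localized additive noise).** Take $\rho=1$, a number $\zeta_1\ge50\sqrt{H_1}$, and

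$$
f_i=f+\theta_i\zeta_1y_1,\qquad W=\lambda_1\zeta_1\,\bar\varphi(\|X\|/\zeta_1)\,\langle\xi,(X,\zeta_1)\rangle,\qquad V_j=\zeta_1^2.
$$

The number $V_j$ is the effective noise level of stage $j$. In Types II and III, we replace $W$ by zero unless $\|\xi\|\le2$ and $\max_j|\xi_j'|\le\sqrt\Lambda$. By symmetry, $W$ still has mean zero.

**Lemma 6.** There are absolute constants $\lambda$, $\lambda_1$ and $\ell_0\ge1$ such that, whenever all $\|u_j\|\le2$, the three types satisfy Assumption 5 with $\ell=\ell_0$ and Assumption 6. In addition:

- Type I satisfies (H1). Its version with $\zeta=0$ also satisfies (H2).
- Type II has $\sigma=0$ and satisfies (H3) with $\zeta=0$. If $\rho=1$, it satisfies (H2) with $\zeta=0$.
- Type III has $\sigma=0$ and satisfies (H2) with $\zeta^2=\ell_0\zeta_1^2/\lambda$.

*Proof.* See Appendix C. ∎

From now on these constants, and hence $C_0$, are fixed.

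**Lemma 7.** There are absolute constants $c_1,C_1$ such that the following holds for each type and all sufficiently large $\varsigma$. Let $\Lambda=C_1\log(pn(T+1))$, suppose $p\ge4\rho^2K\Lambda$, and put

$$
T_j=\Big\lceil c_1\frac pn\max\Big\{1,\frac{V_j}{d_j}\Big\}\Big\rceil. \tag{14}
$$

Let $J<K$ and $T\le T_1+\dots+T_J$. For every $T$-iteration algorithm with unrestricted communication, there are targets, and keys of norm at most $2$, such that with probability at least $0.9$ every agent's output satisfies $f\ge H_{J+1}/32$.

*Proof.* See Appendix D. ∎

## VI. Main Results

### A. General Profile Setting

**Theorem 1.** Run Algorithm 1 on any instance in $\mathcal P_a$, either with unrestricted communication or under Assumptions 3 and 4. Let $0<\epsilon\le\Delta$. With probability at least $3/4$, every agent's iterate satisfies $h\le\epsilon$ at all iterations $T\ge C\,\mathcal T_\chi(\epsilon/16)$.

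*Proof.* Let $\epsilon'=\epsilon/8$, and let $k^*$ be the first $k$ with $\mathcal L_{1,k}\le\epsilon'$. The function

$$
\Psi(t)=\int_0^tw_\chi(\max\{s,\epsilon'\})\,ds
$$

is increasing and concave. By (8), for $k<k^*$,

$$
\mathbb E_k[\Psi(\mathcal L_{1,k+1})]\le\Psi(\mathcal L_{1,k})-\frac{b_\chi(\mathcal L_{1,k})\,\gamma_k^2}{100\,\psi(\mathcal L_{1,k})}. \tag{15}
$$

Put $\mathcal W_k=10^5\Psi(\mathcal L_{1,k})+3\mathcal L_{2,k}\ge0$. We claim that

$$
\mathbb E_k[\mathcal W_{k+1}]\le\mathcal W_k-\Gamma_k\qquad(k<k^*). \tag{16}
$$

If $\|g_k\|\ge2\gamma_k$, this follows directly from (9) and (15). Otherwise, (4) and the Lipschitz property of $\psi$ give

$$
\psi(\mathcal L_{1,k})\le\|g_k\|^2+\gamma_k^2/16\le5\gamma_k^2.
$$

Together with (5), this yields

$$
\Gamma_k+p/n\le20\,b_\chi(\mathcal L_{1,k}). \tag{17}
$$

By (15), the first term of $\mathcal W_k$ then decreases in expectation by at least $200\,b_\chi(\mathcal L_{1,k})\ge10\Gamma_k+10p/n$. By (9), the second term increases by at most $9\Gamma_k+3p/n$. This proves (16).

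Summing (16) gives $\mathbb E\sum_{k<k^*}\Gamma_k\le\mathcal W_0$. By Lemma 3, all agents reach step $k^*$ within $C\mathcal W_0$ expected iterations.

We bound $\mathcal W_0$ in the nontrivial case $k^*>0$. Since $\|g_0\|^2\le2\ell\Delta$, inequality (17) applies at $k=0$. Using $\psi(t)\le2\ell t$,

$$
\mathcal L_{2,0}\le\Gamma_0\le40\,\mathcal L_{1,0}\,w_\chi(\mathcal L_{1,0})\le40\,\Psi(\mathcal L_{1,0}).
$$

Also $\Psi(\mathcal L_{1,0})\le\Psi(2\Delta)\le2\Psi(\Delta)\le4\mathcal T_\chi(\epsilon'/2)$. Hence $\mathcal W_0\le C\mathcal T_\chi(\epsilon/16)$.

By Markov's inequality, step $k^*$ is reached within $C\mathcal T_\chi(\epsilon/16)$ iterations with probability at least $7/8$. By (8), $\mathcal L_{1,k}$ is a nonnegative supermartingale. The maximal inequality shows that it ever exceeds $8\epsilon'=\epsilon$ after $k^*$ with probability at most $1/8$. ∎

For the lower bound, define

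$$
K_\psi=\int_0^\Delta\frac{\ell\,dt}{\psi(\max\{t,\epsilon\})}.
$$

**Theorem 2.** Let $\psi$ be a profile with Lipschitz constant at most $c\ell$, and let $0<\epsilon\le\Delta/400$. Let $T\ge0$ be an integer such that

$$
T\le c\,\mathcal T_1(400\epsilon),\qquad p\ge C(1+\beta_a)K_\psi\log(pn(T+1)). \tag{18}
$$

For every $T$-iteration algorithm with unrestricted communication, there is an instance in $\mathcal P_a$ on which, with probability at least $0.9$, every agent's output has $h>\epsilon$.

*Proof.* Rescaling the variable multiplies $\ell$, $\psi$, $\sigma^2$ and $\zeta^2$ by a common factor and leaves (18) unchanged. We may therefore assume $\ell=\ell_0$. For small $c$, the Lipschitz constant $L_\psi$ of $\psi$ is then at most $1/(24C_0)$.

**(i) Weights.** Generate the weights from the last to the first by

$$
d_j=4C_0\,\psi\big(6\max\{H_{j+1},\epsilon\}\big),
$$

and stop as soon as their sum reaches $\Delta$. This determines $K$, and the weights are nonincreasing in $j$. The bound on $L_\psi$ gives

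$$
H_j\le2\max\{H_{j+1},\epsilon\},\qquad\Delta\le H_1\le2\Delta,\qquad\psi(6H_j)\le\frac{d_j}{4C_0}+6L_\psi d_j\le\frac{d_j}{2C_0}. \tag{19}
$$

For $j\ge2$, the interval $[H_{j+1},H_j]$ lies in $[0,\Delta]$ and contributes at least one to $K_\psi$. Also $K_\psi\ge1/2$. Thus $K\le1+K_\psi\le3K_\psi$.

**(ii) The profile inequality.** By (12), $f^*=0$ and $h(0)\le\Delta$. Suppose $\rho^2\le1/(2C_0L_\psi)$. We have $\|\nabla'\Phi\|\le\|\nabla f\|$ and $\|\nabla\Phi\|\le\rho\|\nabla f\|$. Therefore (13) and (19) give, at every point,

$$
\psi(f)\le\psi(6H_j)+L_\psi C_0\rho^2\|\nabla f\|^2\le\|\nabla f\|^2.
$$

So Assumption 2 holds. The choice $\rho=1$ is always allowed. For the P–L profile, so is $\rho^2=1/(4C_0\nu)\asymp\kappa$. We use the latter only for $a=3$, so (18) implies the dimension condition of Lemma 7.

**(iii) Counting iterations.** Let $J$ be the last index with $H_{J+1}>32\epsilon$. By (19), it exists and $H_{J+1}\le64\epsilon$. Lemma 7 shows that $T_1+\dots+T_J$ iterations do not suffice.

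Write $V_j=V(H_j)$, where $V(t)$ is constant in Types I and III and equals $\rho^2t$ in Type II. For $j\le J$, the interval $[6H_{j+1},6H_j]$ has length $6d_j$. On it, $\psi\ge d_j/(4C_0)$ and $V\le6V_j$. These intervals cover $[400\epsilon,\Delta]$, so

$$
\sum_{j\le J}T_j\ge c\int_{400\epsilon}^\Delta\frac1{\psi(t)}\Big[1+\frac pn\Big(1+\frac{V(t)}{\psi(t)}\Big)\Big]dt. \tag{20}
$$

**(iv) Choosing the type.** It is enough to obtain each term of $\mathcal T_1(400\epsilon)$ from some type, since the largest term is a constant fraction of the sum.

For $a=1$, Type I gives all terms. For $a=3$, use Type I, and Type II with $\rho^2\asymp\kappa$.

For $a=2$, use Type I with $\zeta=0$ and Type II with $\rho=1$. They give every term except the one containing $\zeta^2$. For that term, put

$$
\zeta_1^2=\lambda\zeta^2/\ell_0,\qquad\Delta'=\min\{\Delta,\zeta_1^2/5000\}.
$$

If $\Delta'\ge400\epsilon$, repeat (i)–(iii) with $\Delta'$ in place of $\Delta$. Then $50\sqrt{H_1}\le\zeta_1$, and Type III gives the $\zeta^2$ term on $[400\epsilon,\Delta']$. For $\Delta'<t\le\Delta$ we have $\zeta^2\le Ct$, so the rest is bounded by a constant times the Type II term. ∎

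**Remark 2.** Algorithm 1 does not depend on $\psi$, so Theorem 1 holds for all profiles with the same algorithm. For example, a Łojasiewicz exponent $\vartheta\in[1/2,1]$ corresponds to $\psi(t)=2\nu t\min\{1,t/\Delta\}^{2\vartheta-1}$ with $\nu\le c\ell$. For $\epsilon\le\Delta/1000$, the term containing $\sigma$ and $\zeta$ in both theorems has order

$$
\frac{p\ell(\sigma^2+\zeta^2)\Delta^{4\vartheta-2}}{n\nu^2\epsilon^{4\vartheta-1}} .
$$

### B. P–L Setting with Unknown Constant

**Theorem 3.** Let $\psi(t)=2\nu t$ and $\epsilon\le\Delta/1000$. On every instance in $\mathcal P_a$, in every dimension, the following holds with probability at least $3/4$. After

$$
C\Big(\mathcal R_a+\chi\kappa\log\frac\Delta\epsilon\Big)
$$

iterations of Algorithm 1, all agents have $h\le\epsilon$, and this remains true at all later iterations.

*Proof.* Direct integration gives

$$
\mathcal T_\chi(\epsilon)=\frac\kappa2\Big[\chi+\frac pn\Big(1+\frac{\beta_a\kappa}2\Big)\Big]\log\frac\Delta\epsilon+\frac{p\kappa(\sigma^2+\zeta^2)}{4n\nu}\Big(\frac1\epsilon-\frac1\Delta\Big). \tag{21}
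$$

Since $\kappa(1+\beta_a\kappa)\asymp\kappa^a$, Theorem 1 applies. ∎

**Remark 3.** Once the $1/\epsilon$ term dominates, the error is $\mathcal O\big(p\ell(\sigma^2+\zeta^2)/(\nu^2nT)\big)$, with no dependence on the graph or the compressor. This replaces the exponent $\theta<1$ of [1, Theorem 2] by one. It also removes the initial gap from the leading coefficient, and it gives linear convergence when $\sigma=\zeta=0$. The guarantee here is in probability, whereas those of [1] are in expectation. Algorithm 1 also uses a spanning tree and the bounds $\sigma$ and $\Delta$, which HEDZOC does not.

### C. P–L Setting with Known Constant

**Theorem 4.** Let $\psi(t)=2\nu t$, $\kappa\ge C$, $\epsilon\le\Delta/1000$ and $a\in\{1,2,3\}$. If

$$
p\ge C(1+\beta_a)\,\kappa\,\log\frac\Delta\epsilon\,\log(pn\mathcal R_a), \tag{22}
$$

then $T_a^*(\epsilon)\asymp\mathcal R_a$.

*Proof.* The upper bound is Theorem 3 with $\chi=1$. For the lower bound, $K_\psi=\frac\kappa2(1+\log(\Delta/\epsilon))$, and (21) gives $\mathcal T_1(400\epsilon)\asymp\mathcal R_a$. Hence (18) holds for every $T\le c\mathcal R_a$, and Theorem 2 applies. ∎

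**Remark 4.** Take $\sigma=\zeta=0$ and $n\le p$. Under the conditions of Theorem 4, the three complexities are as follows.

| Condition on the local costs | Order of $T_a^*(\epsilon)$ |
|---|---|
| Identical gradients | $\frac pn\,\kappa\log\frac\Delta\epsilon$ |
| A common global minimizer | $\frac pn\,\kappa^2\log\frac\Delta\epsilon$ |
| Stationary at every minimizer of $f$ | $\frac pn\,\kappa^3\log\frac\Delta\epsilon$ |

Heterogeneity therefore has a cost even when the measure $\check\sigma_2$ of [1] is zero. Theorem 4 also shows that, in the regime (22), the terms $\ell\sigma_1^2/\nu^2$ and $\ell\check\sigma_2^2/\nu^2$ in the coefficient of [1, Theorem 3] cannot be improved by any two-point algorithm.

**Corollary 1.** Suppose that each agent observes one sample gradient per iteration, at a point of its choice and from a fresh sample, instead of two values. Under the conditions of Theorem 4, the minimax number of iterations is of order

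$$
\Big(\kappa+\frac{\kappa^a}n\Big)\log\frac\Delta\epsilon+\frac{\kappa(\sigma^2+\zeta^2)}{n\nu\epsilon}.
$$

*Proof.* See Appendix E. ∎

## VII. Conclusions

This paper determined the iteration complexity of heterogeneous two-point optimization under the P–L condition, in high dimension and with state-dependent noise. Each of the two relaxations of data homogeneity costs one more power of the condition number in the linear-convergence term that carries $p/n$. Not knowing the P–L constant costs only a constant factor.

Several cases remain open. The lower bound does not cover dimensions below (22), so it does not cover $\epsilon\to0$ with $p$ fixed. We did not prove that the network term is optimal. We also did not determine the complexity when samples can be reused, or when the variance bound has no state-dependent part.

## Appendix

### A. Proof of Lemma 3

Drop the index $k$, and put $M_i=\sigma^2+\|\nabla f_i(x)\|^2$. By smoothness, $g_i^z$ differs from

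$$
g_i^\circ=p\langle\nabla F_i(x,\xi_i),e\rangle e
$$

by at most $p\ell\mu/2=\gamma/16$. Moreover, $\mathbb Eg_i^\circ=\nabla f_i(x)$ and

$$
\mathbb E\|g_i^\circ\|^2=p\,\mathbb E\|\nabla F_i\|^2\le p(2\|\nabla f_i\|^2+\sigma^2)\le2pM_i. \tag{23}
$$

**Pilot.** We claim that, for each $i$,

$$
\mathbb P\big(B_i\ge pM_i/(48\gamma^2)\big)\ge1-1/400. \tag{24}
$$

This is immediate if $\|\nabla f_i\|\le\sigma$. Otherwise let $Y=\|g_i^\circ\|$. Since $\mathbb Ee_1^2=1/p$ and $\mathbb Ee_1^4\le3/p^2$, Hölder's inequality gives $\mathbb E|e_1|\ge1/\sqrt{3p}$. Hence

$$
\mathbb EY\ge\sqrt{p/3}\,\|\nabla f_i\|,\qquad\mathbb EY^2\le3p\|\nabla f_i\|^2.
$$

By the Paley–Zygmund inequality, $Y^2\ge p\|\nabla f_i\|^2/12\ge pM_i/24$ with probability at least $1/36$. Also $B_i\ge Y^2/(2\gamma^2)$ for each pilot sample. Since $(35/36)^{216}<1/400$, (24) follows.

By Markov's inequality, with probability at least $1-1/200$, the agents for which the event in (24) fails account for at most half of $\sum_iM_i$. In that case $B\ge m_1pM/(96n\gamma^2)$.

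**Accuracy.** Given such a pilot, (23) bounds the variance of the mean of the $nB$ new vectors $g_i^\circ$ by $2pM/(nB)\le192\gamma^2/m_1$. By Chebyshev's inequality, this mean is within $\gamma/8$ of $\nabla f(x)$ with probability at least $1-1/200$. Finite differences and rounding each add at most $\gamma/16$. This proves the first assertion.

**Duration.** Put $t=pM/(n\gamma^2)$. By (23), $\mathbb EB_i\le C(1+pM_i/\gamma^2)$, so $m_0+\mathbb EB\le C(1+t)$. This suffices for unrestricted communication.

In both uses of Lemma 2, (23) gives $\mathbb EQ\le Cn^2p(1+t)$. By Jensen's inequality, communication takes at most

$$
C\frac D\delta\log\big(2np(1+t)\big)
$$

expected iterations. Finally, $\log(1+t)\le\log(D/\delta)+t\delta/D$ and $D\le n$. The total is therefore at most $C(\chi+t)$. ∎

### B. Proof of Lemma 5

In this proof, $C$ does not depend on $\lambda$. Let $G=N^2-zN/2$, and let $P$ denote the sum in (11). Second derivatives are understood almost everywhere.

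**1) Smoothness.** Each $U_j$ is nonnegative and $C$-smooth, so $\|\nabla U_j\|^2\le CU_j$. The $U_j$ depend on different blocks. Hence $U_{<j}$ and $N^2$ have the same two properties, with constants independent of $K$.

Where $N>0$, it follows that $\|\nabla N\|\le C$ and $\|\nabla^2N\|\le C/N$. Since $|z|\le N$, the function $zN$ has bounded Hessian there. Its gradient is $\mathcal O(N)$ and extends continuously by zero. Thus $G$ is $C$-smooth.

The gate $A_j$ is supported in the closed set

$$
Z_j=\Big\{z\ge\frac N{10},\ \ r_j\ge\frac18,\ \ U_{<j}\le\frac{d_j}{128},\ \ N^2\le6H_1,\ \ \|y\|\le40s_j\Big\}.
$$

On $Z_j$ we have

$$
N^2\ge U_j\ge\frac{d_j}{64},\qquad z\ge\frac{s_j}{80},\qquad\|y\|\le3200z,\qquad\|X\|\le50\sqrt{H_1}. \tag{25}
$$

The last bound uses $\|X_i\|\le2s_i+\sqrt{U_i}$. The sets $Z_j$ are pairwise disjoint, because on $Z_i$ we have $U_{<j}\ge d_i/64>d_j/128$ for all $j>i$.

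On $Z_j$, each factor in (10) has gradient at most $C/s_j$ and Hessian at most $C/d_j$. The bracket in (11) has value, gradient and Hessian bounded there by $C\lambda d_j$, $C\lambda s_j$ and $C\lambda$. Therefore $P$ is $C\lambda$-smooth, it vanishes outside $\bigcup_jZ_j$, and on $Z_j$

$$
|P|\le C\lambda d_j\le C\lambda N^2,\qquad\|\nabla P\|\le C\lambda s_j\le C\lambda N. \tag{26}
$$

Since $N^2/2\le G\le3N^2/2$, the inequality in (12) holds for small $\lambda$. The value zero is attained at $X_j=s_jv_j$, $y=0$, $z=0$. At the origin all gates vanish and $N^2=H_1/8$.

By (26), we also have $\lambda\|y\|\le\|\nabla\Phi\|+C\lambda N$. For small $\lambda$ this yields

$$
\Phi\le2N^2+\|\nabla\Phi\|^2/\lambda. \tag{27}
$$

**2) The coordinate $z$.** If $N=0$, then (27) gives (13) with $j=K+1$. Otherwise put $\alpha=z/N\in[-1,1]$. Then

$$
\partial_zG=N\Big(2\alpha-\frac12-\frac{\alpha^2}2\Big),\qquad\nabla_{X_i}G=\Big(1-\frac\alpha4\Big)\nabla U_i. \tag{28}
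$$

If $\alpha\notin[\frac15,\frac12]$, then $|\partial_zG|\ge N/10$. By (26), $|\partial_z\Phi|\ge N/20$, and (27) again gives (13) with $j=K+1$.

From now on let $\alpha\in[\frac15,\frac12]$, so that $N^2\le\frac43\sum_iU_i$.

**3) The blocks.** Call block $i$ *flat* if $r_i\ge1/4$ and $\|X_i\|\le3s_i$. A flat block has $d_i/16\le U_i\le2d_i$.

Every other block satisfies $\|\nabla U_i\|^2\ge U_i$. Indeed, if $r_i<1/4$, then $U_i=\|X_i-s_iv_i\|^2$. If $\|X_i\|>3s_i$, then $U_i=d_i/8+(\|X_i\|-2s_i)^2$.

Let $j$ be the first flat index, or $K+1$ if there is none. Let $E$ be the sum of $U_i$ over the blocks that are not flat. Then $N^2\le\frac43(E+2H_j)$, and (27) gives

$$
\Phi\le6H_j+3E+\|\nabla\Phi\|^2/\lambda.
$$

It remains to prove $\|\nabla'\Phi\|^2\ge c\lambda^4(E+d_j)$.

*Case $E\ge d_j/256$.* Suppose $X\in Z_i$. Then $i\le j$, since a flat block $j$ gives $U_{<i}\ge d_j/16$ for $i>j$. If $i<j$, then $d_i\le64U_i\le64E$. If $i=j$, then $d_i\le256E$. In all cases (26) gives $\|\nabla P\|\le C\lambda\sqrt E$. By (28),

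$$
\|\nabla'\Phi\|\ge\tfrac34\sqrt E-C\lambda\sqrt E\ge\tfrac12\sqrt E .
$$

*Case $E<d_j/256$.* Now $U_{<j}<d_j/256$ and $N^2\le3H_1$. The first four factors of $A_j$ equal one, and all other gates vanish for every $y$. With $Y=y/s_j$,

$$
\nabla_y\Phi=\lambda s_j\nabla_Y\Big[\tfrac12\|Y\|^2-\bar\varphi(\|Y\|/20)\langle u_j,Y\rangle\Big]+\mathcal O(\lambda^2s_j).
$$

The gradient of the bracket is $Y-u_j$ when $\|Y\|\le20$. Otherwise its norm is at least $20-5\|u_j\|\ge10$. So if $\|Y-u_j\|\ge1/8$, then $\|\nabla_y\Phi\|\ge\lambda s_j/16$.

If $\|Y-u_j\|<1/8$, then $\bar\varphi(8\|Y-u_j\|)=1$. Also $A_j$ takes its maximum value one, so $\nabla A_j=0$. Differentiate in block $j$ along the unit vector $(X_j/s_j-v_j)/r_j$.

The derivative of $U_j$ in this direction is nonnegative. This holds because $\Omega$ is nondecreasing, and because $(\|X_j\|-2s_j)_+^2$ is convex and minimized at $s_jv_j$. By (28), the derivative of $G$ is nonnegative too. Since $1/4\le r_j\le4$, the derivative of $P$ equals $2\lambda^2s_jr_j\ge\lambda^2s_j/2$. This proves (13). ∎

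### C. Proof of Lemma 6

Writing $z=\tilde z/\rho$ with $\rho\ge1$ does not increase any derivative bound from Appendix B. The offset $\xi_0$ does not affect gradients.

**Type I.** The noise is linear, and $\|\nabla f_i-\nabla f\|\le\zeta$. Since $|\partial_\omega f_i|\ge\zeta/2$, the variance is at most $\sigma^2+\zeta^2/4\le\sigma^2+\|\nabla f_i\|^2$. If $\zeta=0$, all $f_i$ equal $f$.

**Type II.** The map $\Pi$ is positively homogeneous of degree two and smooth away from the origin. It is supported in the cone $\|y\|\le6400|\tilde z|$. Differentiation shows that $\langle\xi,\Pi\rangle$ is $C\|\xi\|$-smooth, with gradient at most $C\|\xi\||\tilde z|$.

The functions $d_jA_j$ are $C$-smooth and have disjoint supports inside this cone. By (25), their gradients are at most $C|\tilde z|$. After truncation, $W$ is therefore $C$-smooth, vanishes outside the cone, and satisfies $\|\nabla W\|\le C\lambda_1|\tilde z|$.

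On the cone, (25) and (26) give $|\partial_{y_1}f|\le C\lambda|\tilde z|$. For small $\lambda$,

$$
|\partial_{y_1}f_i|\ge\big(\tfrac14\sqrt\lambda-C\lambda\big)|\tilde z|\ge\tfrac18\sqrt\lambda\,|\tilde z|.
$$

Taking $\lambda_1$ small gives $\|\nabla W\|\le\|\nabla f_i\|$ everywhere, for every sample.

By (12), every minimizer of $f$ has $y=0$ and $\tilde z=0$, so all $\nabla f_i$ vanish there. If $\rho=1$, (12) also gives $f\ge\sqrt{\lambda/2}\,|zy_1|$. Then $f_i\ge0=f^*$, which is (H2) with $\zeta=0$.

**Type III.** The truncated noise is $C$-smooth and supported in $\|X\|\le2\zeta_1$, with $\|\nabla W\|\le C\lambda_1\zeta_1$. On this ball, (26) and $s_j\le\zeta_1$ give

$$
|\partial_{y_1}f_i|\ge\zeta_1/2-C\lambda\zeta_1\ge\zeta_1/4.
$$

Again $\|\nabla W\|\le\|\nabla f_i\|$ for small $\lambda_1$. Finally, (12) gives $f_i^*\ge-\zeta_1^2/(2\lambda)$, which proves (H2). ∎

### D. Proof of Lemma 7

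For large $C_1$, the dimension condition gives $q\ge p/2$ and $m\ge\Lambda/2$. Draw the targets uniformly from the unit sphere and the keys from $\mathcal N(0,I_q/q)$, all independently.

**1) A simulated run.** The *stage-$j$ model* is obtained from the true sample functions by three changes:

- replace $r_i$ by $1/2$ in every formula, for all $i\ge j$;
- delete the term containing $\lambda^2$ from the $j$th bracket of (11);
- do not truncate the noise.

In this model all gates with index above $j$ vanish. The model depends on the hidden vectors only through $(u_i,v_i)_{i<j}$ and the linear term

$$
\langle u_j,\phi(X)\rangle,\qquad\phi=-\lambda s_jA_jy.
$$

Its noise is Gaussian and does not depend on any key.

In the simulated run, the first $T_1$ iterations are answered by the stage-1 model, the next $T_2$ by the stage-2 model, and so on. Call a point queried during stage $j$ a *hit* if

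$$
r_i\le\tfrac12\ \text{ for some }i\ge j,\qquad\text{or}\qquad\|y/s_j-u_j\|\le\tfrac14.
$$

Near any other point, the stage-$j$ model agrees with the untruncated true sample function. With shared randomness, the real and simulated runs coincide unless the simulated run has a hit or a truncation occurs.

In parts 2) and 3), the symbols $A_j$, $Z_j$ and $W$ refer to the stage-$j$ model. The bounds (25) and the derivative bounds on $A_j$ still hold. In addition, $N^2\ge H_j/8$, so

$$
\tilde z^2\ge\rho^2H_j/800\qquad\text{on }Z_j. \tag{29}
$$

**2) Comparing signal and noise.** If $V_j>0$, we claim that for $X\in Z_j$ and every $X'$,

$$
\|\phi(X)-\phi(X')\|\le\Upsilon\,\operatorname{sd}\big(W(X)-W(X')\big),\qquad\Upsilon^2=\frac{Cpd_j}{V_j}. \tag{30}
$$

Primes denote values at $X'$. The map $\phi$ is $Cs_j$-Lipschitz and bounded by $Cd_j$. This proves (30) for Type I.

For Type III, put $\tau=\bar\varphi(\|X'\|/\zeta_1)$. Since $\|X\|\le\zeta_1$, the variance in (30) is

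$$
\frac{\lambda_1^2\zeta_1^2}p\big(\|X-\tau X'\|^2+(1-\tau)^2\zeta_1^2\big).
$$

We have $\tau\|X-X'\|\le\|X-\tau X'\|+(1-\tau)\zeta_1$. Considering $\tau\ge1/2$ and $\tau<1/2$ separately, the variance is at least $c\zeta_1^2\min\{\|X-X'\|^2,\zeta_1^2\}/p$. As $s_j\le\zeta_1$, (30) follows.

For Type II, denote the variance in (30) by $\mathsf V$. Then

$$
\mathsf V\ge\lambda_1^2\Big(\frac{\|\Pi-\Pi'\|^2}p+\frac{d_j^2(A_j-A_j')^2}\Lambda\Big),
$$

while

$$
\|\phi-\phi'\|\le40d_j|A_j-A_j'|+s_jA_j'\|y-y'\|.
$$

Since $H_j\le Kd_j$, the dimension condition gives $\Lambda\le pd_j/V_j$. The square of the first term is therefore at most $Cpd_j\mathsf V/V_j$.

The second term vanishes unless $X'\in Z_j$. In that case (25) shows that $\Pi=(\tilde zy,\tilde z^2)$ at both points, and

$$
\tilde z\|y-y'\|\le\|\tilde zy-\tilde z'y'\|+3200\,|\tilde z-\tilde z'|(\tilde z+\tilde z')\le C\|\Pi-\Pi'\|.
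$$

By (29), $d_j\|y-y'\|^2\le Cpd_j\mathsf V/V_j$. This proves (30).

**3) Information in two values.** Consider a pair of query points. If neither lies in $Z_j$, the answer does not depend on $u_j$. Otherwise label them so that $X\in Z_j$.

For real numbers $t,t'$, let $\mathsf s$ be the standard deviation of the noise in $tF_i(X)+t'F_i(X')$. Then $\mathsf s\ge|t+t'|\varsigma$, and

$$
|t'|\operatorname{sd}\big(W(X')-W(X)\big)\le\mathsf s+|t+t'|\operatorname{sd}(W(X)).
$$

By (25), both $\|\phi(X)\|$ and $\operatorname{sd}(W(X))$ are bounded on $Z_j$, uniformly in the hidden vectors. For large $\varsigma$, (30) therefore gives

$$
\|t\phi(X)+t'\phi(X')\|\le\Upsilon\mathsf s+|t+t'|\big(\|\phi(X)\|+\Upsilon\operatorname{sd}(W(X))\big)\le2\Upsilon\mathsf s.
$$

After subtracting terms that do not involve $u_j$, the answer has the form $\mathsf Bu_j+\mathcal N(0,\Sigma)$, where $\mathsf B$ has two rows. The last inequality says that $\mathsf B\mathsf B^\top\preceq4\Upsilon^2\Sigma$. The information matrix $\mathsf B^\top\Sigma^+\mathsf B$, with $\Sigma^+$ the pseudoinverse, thus has trace at most $8\Upsilon^2$.

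**4) Hits are unlikely.** Fix an iteration of stage $j$ in the simulated run. Condition on the algorithm's random seed, on $(u_i,v_i)_{i<j}$, and on all earlier answers. This determines the current query points.

The targets $v_i$ with $i\ge j$ are still uniform. A ball of radius $1/2$ meets the unit sphere within a cap of angular radius $\pi/6$. Hence each event $r_i\le1/2$ has probability at most $e^{-cm}$.

The key $u_j$ has entered at most $n(T_j-1)$ answers. Each is a linear Gaussian observation whose coefficients are determined by the preceding history. The conditional law of $u_j$ is therefore Gaussian. We claim that its covariance has at least $q/2$ eigenvalues of size at least $1/(2q)$.

- If $V_j\le d_j$, the answers involve at most $2c_1p\le q/2$ linear functionals of $u_j$. On the orthogonal complement of their span, the covariance is still $I/q$.
- If $V_j>d_j$, the precision matrix is $qI+\mathcal I$, where
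$$\operatorname{tr}\mathcal I\le8\Upsilon^2n(T_j-1)\le Cc_1p^2\le q^2/2$$
for small $c_1$. At least half of the eigenvalues of $\mathcal I$ are then at most $q$.

Project $u_j$ onto the corresponding eigenspace, of dimension $k\ge q/2$. The projection has density at most $(q/\pi)^{k/2}$. A ball of radius $1/4$ in this space has volume at most $(\pi\mathrm e/(8k))^{k/2}$. Thus, at each current query point,

$$
\mathbb P\big(\|y/s_j-u_j\|\le\tfrac14\big)\le\Big(\frac{\mathrm eq}{8k}\Big)^{k/2}\le\Big(\frac{\mathrm e}4\Big)^{q/4}.
$$

**5) Conclusion.** The simulated outputs are independent of $v_{J+1},\dots,v_K$. Except with probability $nKe^{-cm}$, they all have $r_i\ge1/2$ for every $i>J$.

By Gaussian tail bounds, one sample is truncated with probability at most $e^{-cp}+2Ke^{-\Lambda/2}$. Some key has norm above $2$ with probability at most $Ke^{-cp}$. Adding the hit probabilities of the at most $2nT$ query points, the total probability of all these events is at most

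$$
Cpn(T+1)e^{-c\Lambda}\le0.1
$$

for large $C_1$.

Outside these events, the keys have norm at most $2$, the two runs coincide, and every output has $N^2\ge H_{J+1}/8$. By (12), every output then has $f\ge H_{J+1}/32$. Averaging over the hidden vectors gives one fixed choice with the stated property. ∎

### E. Proof of Corollary 1

For the upper bound, replace (3) by the sample gradient, and replace $p\sigma^2$ by $\sigma^2$ in the pilot. The moment bounds in Appendix A then hold with $p$ replaced by one. Lemma 4 and Theorem 1 follow with $1/n$ in place of $p/n$.

For the lower bound, use the same instances. Letting $X'\to X$ in (30) gives, for $X\in Z_j$ and every direction $e$,

$$
\|\partial_e\phi(X)\|\le\Upsilon\operatorname{sd}(\partial_eW(X)).
$$

Outside $Z_j$, the gradient does not depend on $u_j$. One sample gradient is thus a linear Gaussian observation of $u_j$ whose information matrix has trace at most $p\Upsilon^2$.

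The true and simulated sample functions agree near every point that is not a hit, so their gradients agree there too. Lemma 7 therefore holds with

$$
T_j=\max\big\{1,\lceil c_1V_j/(nd_j)\rceil\big\}.
$$

Indeed, if $T_j=1$, no earlier answer involves $u_j$. Otherwise the trace bound in part 4) of Appendix D applies. The proof of Theorem 2 and formula (21), with $1/n$ in place of $p/n$, complete the argument. ∎
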